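# Online forecasting of a time varying autoregressive process with unknown coefficient spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one-step forecasting of a uniformly stable Time Varying Autoregressive (TVAR) process over $T$ steps. The noise is i.i.d. with finite variance, and the coefficients form a bounded stationary sequence, independent of the noise, whose spectrum is unknown and arbitrary. Our benchmark $\mathcal K_T$ is the cumulative error of an ideal Wiener–Kalman tracker, which knows this spectrum and observes the past coefficients directly in white noise. We construct a polynomial-time online predictor whose cumulative excess quadratic risk is at most $C(1+\mathcal K_T)\log T/\log\log T$. It uses only the horizon, the order, and bounds on the noise, the coefficients and the stability constants. The factor $\log T/\log\log T$ cannot be improved by any predictor. For order one, Gaussian noise and clipped Gaussian coefficients of variance at most $1/(8\log T)$, it is also the exact order of the price of adaptation relative to the Bayes predictor.

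## 1 Introduction

Every recursive method for forecasting a drifting time series embodies a guess about the drift. For the normalized least mean squares algorithm (NLMS), this guess is the step size. Sánchez Pérez and Roueff [15] proposed to remove it by aggregating several step sizes. Together with Giraud [7], they obtained minimax adaptive predictors over Hölder classes, building on the analysis of NLMS in [12].

A smoothness exponent describes only one kind of drift. Coefficients may also oscillate at unknown frequencies, occupy several narrow bands, or combine such behaviours. Tracking theory accounts for this with a stochastic model of the coefficients, called a hypermodel, from which a Wiener or Kalman tracker is designed [2, 10, 11]. We ask what is lost when the whole spectrum of the hypermodel is unknown.

**Definition 1 (TVAR process).** *Set $X_t=0$ for $t\le0$ and $\underline X_t=(X_t,\dots,X_{t-d+1})'$. A TVAR process of order $d$ with coefficients $(\theta_t)_{t\ge1}$ in $\mathbb R^d$ is given by*
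$$X_t=\theta_t'\underline X_{t-1}+\sigma_t\xi_t,\qquad 1\le t\le T. \tag{1}$$

We take $T\ge16$, write $|\cdot|$ for the Euclidean norm, and make two assumptions.

**(A1)** The $\xi_t$ are i.i.d., with $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2=1$ and $\mathbb E|\xi_t|\ge m_1>0$. The $\sigma_t$ are deterministic and $0<\sigma_-\le\sigma_t\le\sigma_+$.

**(A2)** The sequence $\theta$, random or not, is independent of $\xi$. There are $B,\bar K\ge1$ and $\rho\in(0,1)$ such that, almost surely, $|\theta_t|\le B$ for all $t$ and the companion matrices $A_t$ of $\theta_t$ satisfy $\|A_t\cdots A_{s+1}\|\le\bar K\rho^{t-s}$ for $0\le s<t\le T$.

Assumption (A2) holds for the locally stationary models of [12, 15]. It also holds whenever $\sum_j|\theta_{j,t}|$ stays below a constant smaller than one, however fast $\theta_t$ moves. We call $d,m_1,\sigma_\pm,B,\bar K,\rho$ the *model constants*.

A predictor $\hat X_t$ is a function of $X_1,\dots,X_{t-1}$. Its cumulative excess risk is
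$$R_T(\hat X)=\sum_{t=1}^T\Big(\mathbb E(\hat X_t-X_t)^2-\sigma_t^2\Big)=\sum_{t=1}^T\mathbb E\big(\hat X_t-\theta_t'\underline X_{t-1}\big)^2 .$$
We call $\theta$ *stationary* if $\mathbb E\theta_s\theta_t'$ depends only on $s-t$.

**Definition 2 (Ideal tracking risk).** *Let $Y_t=\theta_t+\zeta_t$, where the $\zeta_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\theta$. Minimizing over deterministic $d\times d$ matrices, set*
$$\mathcal K_T=\sum_{t=1}^T\ \min_{\Phi_1,\dots,\Phi_{t-1}}\mathbb E\Big|\theta_t-\sum_{s<t}\Phi_sY_s\Big|^2 .$$

For a real positive semidefinite sequence $r$, put $K_m=(r(s-t))_{1\le s,t\le m}$ and $L(m)=\log\det(I+K_m)$. If $\theta$ is stationary and $r(s-t)=\mathbb E\theta_s'\theta_t$, then (see Section 5)
$$L(T)/d\le\mathcal K_T\le d(1+B^2)L(T). \tag{2}$$
For example, a spectrum carried by $k$ points gives $\mathcal K_T=O(k\log T)$. If $\mathbb E|\theta_t-\theta_s|^2=O(|(t-s)/T|^{2\beta})$ with $\beta\le1$, a moving average shows that $\mathcal K_T=O(T^{1/(2\beta+1)})$, which is the usual nonparametric rate.

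Throughout,
$$\psi_T=\frac{\log T}{\log\log T}.$$
Under (A1) and (A2), a single polynomial-time predictor satisfies $R_T\le C\psi_T(1+\mathcal K_T)$ for all stationary $\theta$ (Theorem 1). If the spectrum is known, the factor $\psi_T$ disappears (Theorem 2). If it is not, this factor is unavoidable, already for order one and Gaussian noise (Theorem 3).

Earlier finite-sample results that we know of restrict the dynamics. Hölder paths are treated in [7, 12, 15]. Kalman predictors of finite-dimensional systems are learned in [17], with constants depending on the system. In time varying optimization, [16, 18] identify a finite-order model of the drift from gradients. The closest ideas come from the adaptive filtering theory of Juditsky and Nemirovski [9], continued in [8] and by Ostrovskii [14]. There a signal is observed directly in Gaussian noise, and [14] obtains near-minimax tractable offline estimators for solutions of unknown linear recurrences. Here the signal is hidden in an autoregression, the procedure is causal, and the constants do not depend on the spectrum. The factor $\psi_T$ plays the part that $2\log T$ plays in the oracle inequality of Donoho and Johnstone [5].

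## 2 Filtered NLMS estimators

Our building block is a *tracker*, which runs for $N\le T$ rounds. At round $i$ it proposes $w_i\in\mathbb R^d$ and then receives a vector $g_i$. In most rounds, $g_i$ will be the NLMS correction
$$G_t(w)=\big(X_t-w'\underline X_{t-1}\big)\frac{\underline X_{t-1}}{1+|\underline X_{t-1}|^2}, \tag{3}$$
evaluated at $w_i$ and at a suitable time $t$. We use the constants
$$C_0=\bar K^2\max\Big(1,\frac{\sigma_+^2}{1-\rho^2}\Big),\qquad \kappa=\min\Big(1,\frac{\sigma_-^2m_1^2}{4d(1+dB)^2(1+2C_0)}\Big),$$
$$R=B(1+1/\kappa),\qquad V=2R+\sigma_+,\qquad \gamma=160/\kappa .$$

Let $p=\lceil(\log\log T)/4\rceil$ and $q=2^p$, so that $2\le q\le2(\log T)^{1/4}$. Divide the rounds into consecutive epochs $I_1,I_2,\dots$ of lengths $q,q^2,\dots$, the last one being cut at $N$. On $I_1$ the tracker proposes $0$.

Consider an epoch $I=I_k$ with $k\ge2$, starting at round $s+1$. Put
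$$n=q^k,\qquad M=q^{k-1},\qquad \Lambda=\gamma^4V^2n .$$
For $i\in I$, let $U_i$ be the $d\times M$ matrix with columns $w_{i-1},\dots,w_{i-M}$, and define
$$S_i=\Lambda I_M+\sum_{j=s+1}^{i}U_j'U_j,\qquad a_i=U_iS_i^{-1}\sum_{j=s+1}^{i-1}U_j'y_j,\qquad y_j=w_j+\gamma g_j, \tag{4}$$
$$w_i=\Pi_R(a_i+c_i). \tag{5}$$
In (4), $I_M$ is the identity matrix. In (5), $\Pi_R$ is the projection on the centered ball of radius $R$, and $c_i$ is defined in the next section.

Observe that $y_j$ is a gradient step of NLMS type. Equation (4) predicts the next such step by the ridge forecaster of Vovk [19] and Azoury and Warmuth [1]. Its regressors are the tracker's own past proposals. These are already denoised, which is why a very long filter can be learned cheaply. The term $c_i$ lets the tracker discover frequencies that its proposals do not yet contain.

## 3 Aggregation of predictors

The experts are modulated sinusoids. In the epoch above, let $\mathcal L=\{2^jq^{k-2}:1\le j\le p\}$. For $\ell\in\mathcal L$, cut $(s,s+n]$ into $\nu=n/\ell$ segments of length $\ell$, and let $\mathrm{seg}(i)$ be the number of the segment containing $i$. Note that $\ell\le M\le T$ and $\nu\le2\sqrt{\log T}$. Set
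$$\mathcal U_\nu=\big\{z/|z|:\ z\in\{-\nu,\dots,\nu\}^\nu,\ z\ne0\big\}.$$
Rounding $\nu y/|y|$ to an integer vector shows that $\max_{u\in\mathcal U_\nu}u'y\ge|y|/2$ for every $y\in\mathbb R^\nu$.

The dictionary $\mathcal D$ consists of the sequences
$$f_i=\ell^{-1/2}u_{\mathrm{seg}(i)}\cos(\pi ji/\ell)\,\mathbf e\qquad\text{and}\qquad f_i=\ell^{-1/2}u_{\mathrm{seg}(i)}\sin(\pi ji/\ell)\,\mathbf e,$$
where $\ell\in\mathcal L$, $0\le j<2\ell$, $u\in\mathcal U_{n/\ell}$, and $\mathbf e$ is a coordinate vector of $\mathbb R^d$. Thus $\sum_i|f_i|^2\le1$ and $|\mathcal D|\le T^{1+o(1)}$.

Take the learning rate $\eta=\sqrt{\log T}/V$, and write $z_{f,i}=\eta g_i'f_i$ and $v_{f,i}=\eta^2V^2|f_i|^2/2$. Starting from $\alpha_{f,s}=1/|\mathcal D|$, set
$$c_i=\eta\sum_{f\in\mathcal D}\frac{\alpha_{f,i-1}}{1+v_{f,i}}f_i,\qquad \alpha_{f,i}=\alpha_{f,i-1}\frac{1+z_{f,i}+z_{f,i}^2/2}{1+v_{f,i}} . \tag{6}$$
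This completes the tracker. The weights are gradient-based, as in [15]. They are left unnormalized, as in betting algorithms [13], and the exponential is replaced by Catoni's polynomial [4] to accommodate heavy tails. Their role is to keep the residuals from correlating with any expert, in the spirit of defensive forecasting [20].

To apply the tracker to (1), we separate its rounds by a delay and interleave several copies, as in [21]. A large observation has a long-lasting effect, so we use a hierarchy of delays. Let $D_j=2^j(d+1)$, and let $J$ be the smallest $j\ge0$ with $\rho^{D_j}\le1/T$. Call time $t$ *$j$-calm* if
$$\rho^{D_j}|\underline X_{t-D_j}|^2\le1 .$$
At each level $j=0,\dots,J$, run one tracker on each residue class modulo $D_j$ of $\{d+1,\dots,T\}$. Denote by $w_t^j$ the proposal of level $j$ at time $t$. With $\hat\theta_t^{J+1}=0$, define the estimate and the feedback of level $j$ by
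$$(\hat\theta_t^j,\ g_t^j)=\begin{cases}\big(w_t^j,\ G_t(w_t^j)\big)&\text{if $t$ is $j$-calm},\\[2pt] \big(\hat\theta_t^{j+1},\ \hat\theta_t^{j+1}-w_t^j\big)&\text{otherwise.}\end{cases} \tag{7}$$
The final predictor is $\check X_t=(\hat\theta_t^0)'\underline X_{t-1}$ for $t>d$, and $\check X_t=0$ for $t\le d$.

Updating $S_i^{-1}$ recursively, a round at level $j$ costs $O((T/D_j)^2)+T^{1+o(1)}$ operations. For fixed model constants, the total cost is $O(T^3)$.

Say that a sequence $(\vartheta_t)_{t\ge1}$ is *dominated by $r$* if $(\mathbb E\vartheta_s'\vartheta_t)_{s,t\le m}\preceq K_m$ for every $m$.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $\theta$ is stationary, then, with $C$ depending only on the model constants,*
$$R_T(\check X)\le C\,\frac{\log T}{\log\log T}\,(1+\mathcal K_T). \tag{8}$$

*(ii) Without assuming stationarity, let $\vartheta$ be any sequence bounded by $B'$ and dominated by some $r$, with $(\theta,\vartheta)$ independent of $\xi$. Then, with $C$ depending only on the model constants and $B'$,*
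$$R_T(\check X)\le C\Big(\psi_T\big(1+L(T)\big)+\sum_{t=1}^T\mathbb E|\theta_t-\vartheta_t|^2\Big). \tag{9}$$

**Theorem 2.** *Under the assumptions of Theorem 1(i), there is a predictor, using in addition the sequence $r(s-t)=\mathbb E\theta_s'\theta_t$, whose risk is at most $C(1+\mathcal K_T)$.*

Observe that (8) requires no spectral density, no mixing and no slow variation. Part (ii) also covers deterministic paths.

**Corollary 1.** *Assume (A1) and (A2). Suppose that $\theta_t=\operatorname{Re}\sum_{l=1}^m f_l(t/T)e^{\mathrm i\omega_lt}$ for $t\le T$, where the $f_l:[0,1]\to\mathbb C^d$ lie in a fixed Hölder ball of exponent $\beta>0$. For fixed $m$, uniformly in the frequencies,*
$$T^{-1}R_T(\check X)=O\Big(\big(T^{-1}\log^2T\big)^{2\beta/(2\beta+1)}\Big).$$

For $m=1$ and $\omega_1=0$, this is the minimax rate of [7] up to a logarithmic factor. In that case the specialized predictors of [7] avoid the logarithm and are much cheaper to compute.

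## 4 Lower bounds

Let $d=1$, $\sigma_t=1$ and $\xi_t\sim\mathcal N(0,1)$. Let $\chi$ be the projection on $[-1/2,1/2]$. Denote by $\mathcal G_T$ the set of laws of $\theta_t=\chi(Z_t)$, where $Z$ is any centered stationary Gaussian sequence of variance at most $1/(8\log T)$. The clipping ensures (A2), and the variance bound makes its effect negligible. For a given law, let $R_T^*=\inf_{\hat X}R_T(\hat X)$ be the Bayes risk.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all large $T$.*

*(i) For every law in $\mathcal G_T$, we have $1+R_T^*\ge c(1+\mathcal K_T)$.*

*(ii) For every integer $1\le k\le T^{1/3}$ and every predictor $\hat X$, some law in $\mathcal G_T$ satisfies*
$$\mathcal K_T\le Ck\log\log T\qquad\text{and}\qquad R_T(\hat X)\ge ck\log T .$$

Theorems 1 and 3(i) give the upper bound in the next statement. Theorems 2 and 3(ii) give the lower bound.

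**Corollary 2.** *As $T\to\infty$,*
$$\inf_{\hat X}\ \sup_{\mathcal G_T}\ \frac{R_T(\hat X)}{1+R_T^*}\ \asymp\ \frac{\log T}{\log\log T},$$
*and this order is attained by $\check X$.*

Taking $k=\lfloor T^{1/3}\rfloor$ shows that the order is unchanged if $1+R_T^*$ is replaced by $T^{1/3}+R_T^*$. The loss is therefore multiplicative and cannot be explained by a small additive start-up cost.

## 5 Proofs of the upper bounds

In this section $C$ depends only on the model constants and $B'$.

On positive semidefinite matrices, $\Delta(A)=\log\det(I+A)$ is increasing, concave, subadditive and bounded by $\operatorname{tr}A$. It does not increase when $A$ is replaced by a principal submatrix.

To check (2), let $\mathbf K$ be the second moment matrix of $(\theta_1,\dots,\theta_T)$, and let $K^{(l)}$ be that of its $l$-th coordinate sequence. Then $K_T=\sum_lK^{(l)}$. By the properties above and Fischer's inequality, both $\Delta(\mathbf K)$ and $L(T)$ lie between $\max_l\Delta(K^{(l)})$ and $\sum_l\Delta(K^{(l)})$. Block Cholesky factorization gives $\Delta(\mathbf K)=\sum_t\Delta(\Sigma_t)$, where $\Sigma_t\preceq B^2I$ is the error matrix of the best linear predictor in Definition 2. Since $\mathcal K_T=\sum_t\operatorname{tr}\Sigma_t$, we get $\Delta(\mathbf K)\le\mathcal K_T\le(1+B^2)\Delta(\mathbf K)$, and (2) follows.

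### 5.1 Analysis of the tracker

**Proposition 1.** *Let $(\mathcal H_i)_{i\ge0}$ be a filtration. Let $(\vartheta_i)_{i\ge1}$ be $\mathcal H_0$-measurable, bounded by $B'$ and dominated by $r$. Run the tracker for $N\le T$ rounds with $\mathcal H_i$-measurable $g_i$. Put $e_i=\vartheta_i-w_i$ and $h_i=\mathbb E[g_i\mid\mathcal H_{i-1}]$. Suppose that, almost surely,*

*(a) $h_i=H_ie_i+b_i$ for some vector $b_i$ and some symmetric matrix $\kappa I\preceq H_i\preceq I$;*

*(b) $\mathbb E[|g_i|^2\mid\mathcal H_{i-1}]\le V^2$;*

*(c) $h_i'w_i\le0$ whenever $|w_i|=R$.*

*Then*
$$\sum_{i=1}^N\mathbb E|e_i|^2\le C\Big(\psi_T\big(1+L(N)\big)+\sum_{i=1}^N\mathbb E|b_i|^2\Big). \tag{10}$$
*There is also a tracker using $r$, with proposals in the same ball, for which (10) holds with $\psi_T$ replaced by $1$.*

Fix an epoch $I=I_k$, $k\ge2$, and let $W=I_{k-1}\cup I_k$. We write $\langle x,y\rangle=\sum_{i\in I}x_i'y_i$, $\|x\|^2=\langle x,x\rangle$, and $\|x\|_W^2=\sum_{i\in W}|x_i|^2$. For $\phi\in\mathbb R^M$, put $(\phi*x)_i=\sum_{l=1}^M\phi_lx_{i-l}$, so that $U_i\phi=(\phi*w)_i$. Shorter filters are padded with zeros.

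The proof rests on an identity valid for every $\phi$:
$$\langle h,e\rangle=\langle h,\vartheta-\phi*\vartheta\rangle+\langle h,\phi*e\rangle+\langle h,\phi*w-w\rangle . \tag{11}$$
The ridge step controls the last term and the aggregation controls the middle one. We then choose $\phi$ in hindsight to control the first.

Set $\delta=1/\gamma$, $\tau_i=\operatorname{tr}(U_iS_i^{-1}U_i')$ and $\tau=\sum_{i\in I}\tau_i$. The first lemma is the vector form of the bound in [1, 19].

**Lemma 1.** *We have $\tau_i\le d$ and $\tau\le\Delta(\Lambda^{-1}\sum_{i\in I}U_i'U_i)$. If $a$ is computed by (4) from an arbitrary sequence $y$, then, for all $\phi$,*
$$\|y-a\|^2\le\|y-U\phi\|^2+\Lambda|\phi|^2+\sum_{i\in I}\tau_i|y_i|^2 .$$

*Proof.* The matrix $N_i=S_i^{-1/2}U_i'U_iS_i^{-1/2}$ has rank at most $d$ and eigenvalues in $[0,1)$. Hence $\tau_i\le d$ and
$$\tau_i\le-\log\det(I-N_i)=\log\det S_i-\log\det S_{i-1}.$$
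Also, $(I-N_i)^{-1}-I\succeq N_i$ gives $S_{i-1}^{-1}-S_i^{-1}\succeq S_i^{-1}U_i'U_iS_i^{-1}$.

Let $\beta_i=\sum_{s<j\le i}U_j'y_j$. The minimum of $\Lambda|\phi|^2+\sum_{s<j\le i}|y_j-U_j\phi|^2$ is $\mu_i=\sum_{s<j\le i}|y_j|^2-\beta_i'S_i^{-1}\beta_i$. Therefore
$$\mu_i-\mu_{i-1}=|y_i|^2-2y_i'a_i+\beta_{i-1}'(S_{i-1}^{-1}-S_i^{-1})\beta_{i-1}-y_i'U_iS_i^{-1}U_i'y_i\ \ge\ |y_i-a_i|^2-\tau_i|y_i|^2 .$$
Summing over $i$ concludes the proof. ∎

Let $P$ be the total weight $\sum_f\alpha_{f,i}$ at the end of the epoch. All weights are positive.

**Lemma 2.** *For every bounded random vector $\phi$, adapted or not,*
$$\mathbb EP+\mathbb E\langle h,U\phi-w\rangle\le1+\mathbb E\Big[\delta\|h\|^2+\frac\delta2\big(\|w-U\phi\|^2+\Lambda|\phi|^2\big)+\gamma^3V^2\tau\Big].$$
*In particular, $\mathbb EP\le CT$.*

*Proof.* By (b) and (6), the conditional mean increment of the total weight at round $i$ is at most $h_i'c_i$. The vector $a_i+c_i-w_i$ is a nonnegative multiple of $w_i$, and it vanishes unless $|w_i|=R$. So (c) gives $h_i'c_i\le h_i'(w_i-a_i)$, and
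$$\mathbb EP\le1+\mathbb E\langle h,w-a\rangle. \tag{12}$$

Split $y=\bar y+\tilde y$, with $\bar y=w+\gamma h$ and $\tilde y=\gamma(g-h)$. For the realized $U_i$, formula (4) is linear in $y$, so $a=\bar a+\tilde a$ accordingly.

Apply Lemma 1 to $\tilde y$ with $\phi=0$. The $\tilde y_i$ are square integrable martingale differences, and $\tilde a_i,\tau_i$ are predictable. Taking expectations gives $\mathbb E\|\tilde a\|^2\le\gamma^2V^2\mathbb E\tau$.

Next apply Lemma 1 to $\bar y$, which satisfies $|\bar y_i|\le2\gamma V$. Expanding the squares and dropping $\|w-\bar a\|^2$ gives, pathwise and for all $\phi$,
$$\langle h,w-\bar a\rangle+\langle h,U\phi-w\rangle\le\frac\delta2\big(\|w-U\phi\|^2+\Lambda|\phi|^2\big)+2\gamma V^2\tau .$$
Finally, $|\langle h,\tilde a\rangle|\le\delta\|h\|^2+\gamma\|\tilde a\|^2/4$ and $2\gamma+\gamma^3/4\le\gamma^3$. With (12), this proves the inequality. For the last claim take $\phi=0$ and use $|h_i|\le V$, $|w_i|\le R$ and $\tau_i\le d$. ∎

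Since $n/\ell\le2\sqrt{\log T}$, we may fix $\lambda=C\log T$ such that, in every epoch and for every $\ell\in\mathcal L$,
$$\lambda\ge56^2dV^2\log T,\qquad \lambda\ell\ge\max\big(\Lambda,\ 4n(R+B')^2\big). \tag{13}$$
In the next two lemmas, $h$ is extended by zero outside $I$ and $e$ by zero outside $W$.

**Lemma 3.** *With probability at least $1-CT^{-3}$, for all $\ell\in\mathcal L$ and all $\phi\in\mathbb R^\ell$,*
$$\langle h,\phi*e\rangle\le\sqrt{\lambda\ell}\,|\phi|\,\|e\|_W .$$

*Proof.* For $f\in\mathcal D$, let
$$E_f=\prod_{i\in I}\big(1-z_{f,i}+z_{f,i}^2/2\big)\exp\big(\eta h_i'f_i-v_{f,i}\big).$$
Each factor is positive with conditional mean at most one, so $\mathbb EE_f\le1$. We have $(1+z+z^2/2)(1-z+z^2/2)\ge1$ and $2\sum_iv_{f,i}\le\log T$. Hence (6) yields
$$e^{\eta\langle h,f\rangle}\le T\,|\mathcal D|\,P\,E_f .$$
Using $|\mathcal D|\le CT^2$, Lemma 2 and the Cauchy–Schwarz inequality, we get $\mathbb Ee^{\eta\langle h,f\rangle/2}\le CT^2$. By Markov's inequality and a union bound, with probability at least $1-CT^{-3}$,
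$$\max_{f\in\mathcal D}\langle h,f\rangle\le A:=14V\sqrt{\log T}.$$

Work on this event and fix $\ell$. For the $m$-th segment, put $\hat h_m(j)=\sum_{\mathrm{seg}(i)=m}h_ie^{-\mathrm i\pi ji/\ell}$. Take the real or imaginary part of one coordinate of $\hat h_m(j)$, as a vector indexed by $m$. By the property of $\mathcal U_\nu$, its norm is at most $2A\sqrt\ell$. Consequently $\sum_m|\hat h_m(j)|^2\le8dA^2\ell$ for all $j$.

Let $\hat e_m$ be the Fourier transform of length $2\ell$ of $e$ on the $m$-th segment and the $\ell$ indices before it. Let $\hat\phi$ be that of $\phi$. On the segment itself, ordinary and cyclic convolution agree. Parseval's identity and Cauchy–Schwarz, first in $m$ and then in $j$, give
$$\langle h,\phi*e\rangle=\frac1{2\ell}\sum_{j=0}^{2\ell-1}\hat\phi(j)\sum_m\hat h_m(j)^*\hat e_m(j)\le\sqrt{8dA^2\ell}\ |\phi|\ \sqrt2\,\|e\|_W ,$$
because each index belongs to at most two extended segments. Now use (13). ∎

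The next lemma supplies the filter. Choosing a good position in a window by averaging is a device used in [8]. We apply it to Cholesky pivots, and average a second time over the $p$ filter lengths. This second averaging gains the factor $\log\log T$.

**Lemma 4.** *There are a deterministic $\ell\in\mathcal L$ and a random $\phi\in\mathbb R^\ell$, with $|\phi|\le1$, such that*
$$Q=\lambda\ell|\phi|^2+\|\vartheta-\phi*\vartheta\|^2+\delta^2\|e-\phi*e\|^2$$
*satisfies*
$$\mathbb EQ\le\frac{4\lambda}{p}\big(L(q^{k-1})-L(q^{k-2})\big)+4\delta^2\,\mathbb E\|e\|_W^2 .$$

*Proof.* The $p$ differences $L(\ell)-L(\ell/2)$, $\ell\in\mathcal L$, add up to $L(q^{k-1})-L(q^{k-2})$. Choose $\ell$ giving the smallest one, and let $\phi$ be the unique minimizer of $Q$.

For a positive semidefinite $\ell\times\ell$ matrix $\Gamma$, define
$$\pi_j(\Gamma)=\min\{v'(I+\Gamma)v:\ v_j=1,\ v_l=0\text{ for }l>j\},\qquad F(\Gamma)=\sum_{\ell/2<j\le\ell}\log\pi_j(\Gamma).$$
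Each $\pi_j$ is a minimum of increasing affine functions, so $F$ is increasing and concave. Moreover $\pi_j$ is the ratio of the leading minors of $I+\Gamma$ of orders $j$ and $j-1$. Thus $F(\Gamma)$ equals $\Delta(\Gamma)$ minus $\Delta$ of its leading block of order $\ell/2$. It follows that
$$F(K_\ell)=L(\ell)-L(\ell/2),\qquad F(\Gamma_1+\Gamma_2)\le F(\Gamma_1)+\operatorname{tr}\Gamma_2. \tag{14}$$

For a sequence $x$, set
$$\Gamma(x)=\frac1{\lambda\ell}\sum_{u=s+1-\ell}^{s+n}\big(x_{u+j}'x_{u+l}\big)_{1\le j,l\le\ell},$$
and let $\Gamma=\Gamma(\vartheta)+\delta^2\Gamma(e)$. The sum has at most $2n$ terms. By (13), the diagonal entries of $\Gamma$ are at most one, so $1\le\pi_j(\Gamma)\le2$. We also have $\mathbb E\Gamma(\vartheta)\preceq K_\ell$ and $\operatorname{tr}\Gamma(e)\le\|e\|_W^2/\lambda$.

Let $v$ attain $\pi_j(\Gamma)$, and consider the filter with coefficients $-v_{j-l}$, $1\le l<j$. Its residual on $x$ at time $u+j$ is $\sum_lv_lx_{u+l}$, and the times $u+j$ cover $I$. Hence
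$$Q\le\lambda\ell\,(\pi_j(\Gamma)-1)\qquad\text{for every }j.$$
This gives $|\phi|\le1$. Since $x-1\le2\log x$ on $[1,2]$, averaging over $j>\ell/2$ and using (14) gives
$$Q\le4\lambda F(\Gamma)\le4\lambda F(\Gamma(\vartheta))+4\delta^2\|e\|_W^2 .$$
By Jensen's inequality and monotonicity, $\mathbb EF(\Gamma(\vartheta))\le F(K_\ell)$. The choice of $\ell$ concludes the proof. ∎

*Proof of Proposition 1.* Use the filter of Lemma 4 in (11), and put $\mathcal E_k=\|e\|_W^2+\|h\|^2$.

The first term of (11) is at most $\sqrt{\mathcal E_kQ}\le\delta\mathcal E_k+\gamma Q/4$. The second obeys the same bound on the event of Lemma 3. It is always at most $\|h\|\sqrt\ell\,\|e\|_W\le CT^{3/2}$, so the complementary event contributes at most $C$ in expectation.

For the third term we use Lemma 2. Since $w=\vartheta-e$ and $\Lambda\le\lambda\ell$,
$$\tfrac\delta2\big(\|w-\phi*w\|^2+\Lambda|\phi|^2\big)\le\gamma Q .$$
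The matrix $\sum_{i\in I}U_i'U_i$ is at most twice the sum of the corresponding matrices built from $\vartheta$ and from $e$. The first of these has expectation at most $nK_M$. The second has trace at most $M\|e\|_W^2$. As $\Lambda=\gamma^4V^2n\ge2n$, $2M\le n$ and $M\le N$, Lemma 1 and Jensen's inequality give
$$\gamma^3V^2\,\mathbb E\tau\le CL(N)+\delta\,\mathbb E\|e\|_W^2 .$$

Collecting these bounds and applying Lemma 4,
$$\begin{aligned}\mathbb E\langle h,e\rangle&\le4\delta\,\mathbb E\mathcal E_k+\tfrac32\gamma\,\mathbb EQ+C\big(1+L(N)\big)\\&\le10\delta\,\mathbb E\mathcal E_k+\frac{6\gamma\lambda}p\big(L(q^{k-1})-L(q^{k-2})\big)+C\big(1+L(N)\big).\end{aligned}$$

Now sum over $k\ge2$. There are at most $\log T/(p\log2)\le6\psi_T$ such epochs. The middle terms telescope, and $\lambda/p\le C\psi_T$. The first epoch contributes at most $Cq\le C\psi_T$. By (a),
$$\sum_k\mathcal E_k\le\sum_{i\le N}\big(4|e_i|^2+2|b_i|^2\big),\qquad h_i'e_i\ge\frac\kappa2|e_i|^2-\frac{|b_i|^2}{2\kappa}.$$
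Since $40\delta=\kappa/4$, the terms in $|e_i|^2$ are absorbed on the left, and (10) follows.

When $r$ is known, use (4) and (5) on the single epoch $\{1,\dots,N\}$, with $c_i=0$ and $\Lambda=1$. Take for $U_i$ the $i$-th block of $d$ rows of $U=K_N^{1/2}\otimes I_d$. Lemmas 1 and 2 hold with $P=1$, and $\tau\le dL(N)$. The minimizer $\phi$ of $\|\vartheta-U\phi\|^2+|\phi|^2$ satisfies
$$\mathbb E\big[\|\vartheta-U\phi\|^2+|\phi|^2\big]\le\operatorname{tr}\big(K_N(I+K_N)^{-1}\big)\le L(N).$$
Writing $e=(\vartheta-U\phi)+(U\phi-w)$ and applying Lemma 2 gives
$$\mathbb E\langle h,e\rangle\le2\delta\,\mathbb E\big(\|h\|^2+\|e\|^2\big)+CL(N).$$
We conclude by (a) as before. ∎

### 5.2 Proof of Theorems 1 and 2

We prove (9). Let $\Psi$ denote the bracket on its right-hand side. Let $\mathcal F_t$ be generated by $\theta$, $\vartheta$ and $(\xi_s)_{1\le s\le t}$, and abbreviate $x_t=\underline X_{t-1}$. Iterating (1) gives
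$$\mathbb E\big[|\underline X_t|^2\mid\mathcal F_s\big]\le C_0\big(1+\rho^{2(t-s)}|\underline X_s|^2\big)\quad(s\le t),\qquad \mathbb E|\underline X_t|^2\le C_0 . \tag{15}$$
Put $Y_t^j=\rho^{D_j}|\underline X_{t-D_j}|^2$, so that $t$ is $j$-calm when $Y_t^j\le1$. Since $D_j\ge2$ and $D_{j+1}=2D_j$, (15) implies
$$\mathbb E\big[|x_t|^2\mid\mathcal F_{t-D_j}\big]\le C_0(1+Y_t^j),\qquad \mathbb E\big[Y_t^j\mid\mathcal F_{t-D_{j+1}}\big]\le C_0\rho^{D_j}(1+Y_t^{j+1}). \tag{16}$$

**Step 1: excitation.** Let $t>d$ and let $u$ be a unit vector. The equations (1) at times $t-1,\dots,t-d$ read $Ox_t=(\sigma_{t-l}\xi_{t-l})_{1\le l\le d}+o$. Here $O$ and $o$ are $\mathcal F_{t-d-1}$-measurable, and $O$ is unit triangular with $\|O\|\le1+dB$. Thus, in $u'x_t$, one of these $d$ independent innovations has a coefficient of modulus at least $\sigma_-/(\sqrt d(1+dB))$.

For any real $z$, we have $\mathbb E|z+\xi_1|\ge\max(|z|,m_1-|z|)\ge m_1/2$. Hence
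$$\mathbb E\big[|u'x_t|\mid\mathcal F_{t-d-1}\big]\ge\frac{\sigma_-m_1}{2\sqrt d(1+dB)} .$$
Let $H_t^j=\mathbb E[x_tx_t'/(1+|x_t|^2)\mid\mathcal F_{t-D_j}]\preceq I$. At a $j$-calm time, Cauchy–Schwarz and (16) give
$$u'H_t^ju\ge\frac{\big(\mathbb E[|u'x_t|\mid\mathcal F_{t-D_j}]\big)^2}{1+2C_0}\ge\kappa .$$

**Step 2: each level satisfies Proposition 1.** Consider a tracker of level $j$, with times $t_i=t_0+iD_j$, and take $\mathcal H_i=\mathcal F_{t_i}$. Both $w_t^j$ and $\hat\theta_t^{j+1}$ are $\mathcal F_{t-D_j}$-measurable. Condition (b) follows from (3) and (7).

At a calm time, $h=H_t^j(\theta_t-w)$, so (a) holds with $b=H_t^j(\theta_t-\vartheta_t)$. If $|w|=R$, then $|\theta_t-w|\ge B/\kappa$, and
$$h'w=h'\theta_t-h'(\theta_t-w)\le B|\theta_t-w|-\kappa|\theta_t-w|^2\le0 .$$
This is (c). At other times, $h=\hat\theta_t^{j+1}-w$. Then (a) holds with $H=I$ and $b=\hat\theta_t^{j+1}-\vartheta_t$, and (c) holds because $|\hat\theta_t^{j+1}|\le R$.

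The sequence $(\vartheta_{t_i})$ is dominated by $r(D_j\,\cdot)$, whose Toeplitz matrix of order $N$ is a principal submatrix of $K_T$. Define
$$E_j=\sum_{t=d+1}^T\mathbb E|\theta_t-w_t^j|^2,\qquad \beta_j=\sum_{t=d+1}^T\mathbb E\big[|\theta_t-\hat\theta_t^{j+1}|^2\,\mathbf 1\{Y_t^j>1\}\big].$$
Summing (10) over the residue classes gives
$$E_j\le C(D_j\Psi+\beta_j). \tag{17}$$

**Step 3: summing over levels.** For $j<J$, split $\beta_j$ according to whether $t$ is $(j+1)$-calm. Markov's inequality, (16) and (17) give
$$\beta_j\le2C_0\rho^{D_j}E_{j+1}+\beta_{j+1}\le CD_j\rho^{D_j}\Psi+(1+C\rho^{D_j})\beta_{j+1}.$$
At the top level, $\beta_J\le B^2C_0T\rho^{D_J}\le C$. Since $\sum_jD_j\rho^{D_j}<\infty$, iteration yields $\beta_j\le C\Psi$. Therefore $E_j\le CD_j\Psi$ for all $j$.

The estimate $\hat\theta_t^0$ equals $w_t^j$ for the smallest $j$ such that $t$ is $j$-calm, and equals zero if there is none. By (16), the times at which this index is $0$ contribute at most $2C_0E_0$ to the risk. If it is $j\ge1$, then $Y_t^j\le1<Y_t^{j-1}$. On $\{Y_t^j\le1\}$, two applications of (16) give
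$$\mathbb E\big[|x_t|^2\mathbf 1\{Y_t^{j-1}>1\}\mid\mathcal F_{t-D_j}\big]\le2C_0\,\mathbb E\big[Y_t^{j-1}\mid\mathcal F_{t-D_j}\big]\le4C_0^2\rho^{D_{j-1}} .$$
Similarly, $\mathbb E[|x_t|^2\mathbf 1\{Y_t^J>1\}]\le2C_0^2/T$. The first $d$ times contribute at most $dB^2C_0$. Altogether,
$$R_T(\check X)\le C+2C_0E_0+4C_0^2\sum_{j=1}^J\rho^{D_{j-1}}E_j\le C\Psi .$$
This proves (9). Taking $\vartheta=\theta$ and using (2) gives (8). The same argument with the second tracker of Proposition 1 proves Theorem 2. ∎

### 5.3 Proof of Corollary 1

Extend each $f_l$ to a $2$-periodic function with comparable Hölder norm. By Jackson's theorem, it is uniformly within $O(k^{-\beta})$ of a trigonometric polynomial of degree $k\le T$. Substituting these polynomials gives a bounded real sequence $\vartheta_t=\sum_ja_je^{\mathrm i\nu_jt}$, with $O(k)$ terms and bounded $a_j$.

By Cauchy–Schwarz, $\vartheta$ is dominated by $r(t)=(\sum_j|a_j|)\sum_j|a_j|\cos(\nu_jt)$. Here $K_T$ has rank $O(k)$ and trace $O(T^3)$, so $L(T)=O(k\log T)$. Thus (9) gives $R_T(\check X)=O(k\log^2T+Tk^{-2\beta})$. Take $k=\lceil(T/\log^2T)^{1/(2\beta+1)}\rceil$. ∎

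## 6 Proof of the lower bounds

Fix a law in $\mathcal G_T$. Given $Z$, each $X_t$ with $t\ge1$ is centered Gaussian with variance in $[1,4/3]$. With $s^2=\operatorname{Var}Z_t$, integration of the Gaussian tail gives
$$\mathbb E(\theta_t-Z_t)^2\le s^2e^{-1/(8s^2)}\le s^2/T. \tag{18}$$
Let $K^Z$ be the covariance matrix of $(Z_1,\dots,Z_T)$. Writing $\theta=Z+(\theta-Z)$ and using (18), we get $L(T)\le2\Delta(K^Z)+2$. Hence, by (2),
$$\mathcal K_T\le C\big(1+\Delta(K^Z)\big). \tag{19}$$

**Proof of Theorem 3(i).** We use the integration by parts behind the van Trees inequality [6]. Write $Z_t=k_t'\mathbf z$, where $\mathbf z\sim\mathcal N(0,I_T)$ and the $k_t'$ are the rows of $(K^Z)^{1/2}$.

Fix $t\ge2$ and let $\bar\theta_t=\mathbb E[\theta_t\mid X_1,\dots,X_{t-1}]$. The Bayes excess risk at time $t$ is $\mathbb EG^2$, where $G=|X_{t-1}|(\theta_t-\bar\theta_t)$. The derivative of the log density of $(\mathbf z,X_1,\dots,X_{t-1})$, with respect to $\mathbf z$ in a direction $v$, is
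$$S=-v'\mathbf z+\sum_{u<t}\chi'(Z_u)(k_u'v)X_{u-1}\xi_u .$$
Its terms are orthogonal, so $\mathbb ES^2\le\frac43\big(|v|^2+\sum_{u<t}(k_u'v)^2\big)$.

For fixed observations, $G$ is bounded and Lipschitz in $\mathbf z$, and the density is locally Lipschitz with Gaussian decay. Integration by parts gives
$$|\mathbb E[GS]|=|k_t'v|\ \mathbb E\big[|X_{t-1}|\mathbf 1\{|Z_t|<1/2\}\big]\ge|k_t'v|/4 .$$
Applying Cauchy–Schwarz and optimizing over $v$, we obtain
$$\mathbb EG^2\ge\tfrac3{64}\,\varrho_t,\qquad \varrho_t=k_t'\Big(I+\sum_{u<t}k_uk_u'\Big)^{-1}k_t .$$
Now $\sum_t\log(1+\varrho_t)=\Delta(K^Z)$ and $\varrho_1\le1$. Thus $R_T^*\ge\frac3{64}(\Delta(K^Z)-1)$, and (19) concludes the proof. ∎

**Proof of Theorem 3(ii).** For large $T$, choose disjoint sets $\Omega_1,\dots,\Omega_k$, each containing $\lceil\sqrt T\rceil$ frequencies $2\pi j/T$ with $0<j<T/2$. Let $\varepsilon=1/512$ and $a^2=\varepsilon\log T/T$. For $\omega_l\in\Omega_l$, set
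$$Z_t=a\sum_{l=1}^k\big(\zeta_l\cos\omega_lt+\tilde\zeta_l\sin\omega_lt\big),$$
with independent standard normal amplitudes. This sequence is stationary with variance $ka^2$, so it defines a law in $\mathcal G_T$ for large $T$. By orthogonality, $\Delta(K^Z)=2k\log(1+a^2T/2)$. Hence (19) gives $\mathcal K_T\le Ck\log\log T$ for every choice of frequencies.

Draw the $\omega_l$ independently and uniformly. It suffices to bound from below the Bayes risk of this mixture. Let $\bar\theta_t=\mathbb E[\theta_t\mid X_1,\dots,X_{t-1}]$ under the mixture. We have $\mathbb P(|X_{t-1}|\ge1\mid Z)\ge1/4$ for $t\ge2$, and $(x-y)^2\ge x^2/2-y^2$. So the Bayes risk is at least
$$\frac18\sum_{t=2}^T\mathbb E\theta_t^2-\sum_{t=1}^T\mathbb E\bar\theta_t^2 . \tag{20}$$
By (18), the first term is at least $ka^2T(1/16-o(1))$.

For the second term, let $\mathcal A$ be generated by $X_1,\dots,X_T$ and all the amplitudes. Let $\pi_l$ be the conditional law of $\omega_l$ given $\mathcal A$, and put $\Theta_l=\zeta_l^2+\tilde\zeta_l^2$. Orthogonality gives
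$$\sum_{t=1}^T\big(\mathbb E[Z_t\mid\mathcal A]\big)^2=\frac{a^2T}2\sum_l\Theta_l\sum_\omega\pi_l(\omega)^2\le\frac{a^2T}2\sum_l\Theta_l\max_\omega\pi_l(\omega). \tag{21}$$

Condition on the amplitudes and all the frequencies. Deleting the $l$-th term of $Z$ changes each $\theta_t$ by at most $a\sqrt{\Theta_l}$. The Kullback–Leibler divergence of the law of $X$ from its law after this deletion is therefore at most $\frac23a^2T\Theta_l$. The latter law does not depend on $\omega_l$, and the frequencies are independent. Hence, given the amplitudes, the mutual information between $\omega_l$ and $X$ is at most $\varepsilon\Theta_l\log T$. Fano's inequality yields
$$\mathbb E\big[\max_\omega\pi_l(\omega)\mid\text{amplitudes}\big]\le2\varepsilon\Theta_l+2/\log T .$$

Since $\mathbb E\Theta_l=2$ and $\mathbb E\Theta_l^2=8$, the expectation of (21) is at most $ka^2T(8\varepsilon+o(1))$. By Jensen's inequality and (18),
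$$\sum_t\mathbb E\bar\theta_t^2\le\sum_t\mathbb E\big(\mathbb E[\theta_t\mid\mathcal A]\big)^2\le ka^2T\big(16\varepsilon+o(1)\big).$$
All the $o(1)$ terms are uniform in $k$. Thus (20) is at least $ka^2T(1/32-o(1))\ge ck\log T$. ∎
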